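# Popov's Iterates for Unsolvable Pseudo-monotone Variational Inequalities Tend to Infinity in Finite Dimensions but Can Be Dense in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what Popov's algorithm does when a pseudo-monotone, $L$-Lipschitz variational inequality has no solution. In finite dimensions, for every stepsize below $\frac1{2L}$, we prove that the iterates tend to infinity. In infinite dimensions this fails. On $\ell^2$ we construct a pseudo-monotone, $1$-Lipschitz, sequentially weakly continuous operator without zeros whose Popov sequence is dense in the whole space, for generic starting points and generic stepsizes in $]0,1[$. Consequently, the boundedness assumption in a convergence criterion of Hai, Trinh and Vuong can be dropped if and only if the space is finite dimensional.

**Mathematics Subject Classification (2020).** 47J20, 47H05, 49J40, 65K15.

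**Key Words.** Variational inequality; Popov's algorithm; pseudo-monotonicity; inconsistent problem; dense orbit.

## 1 Introduction

Consider a nonempty closed convex set $K$ in a real Hilbert space $H$ and an operator $F:K\to H$. The variational inequality $\mathrm{VI}(K,F)$ asks for $u^*\in K$ with
$$\langle F(u^*),u-u^*\rangle\ge0\quad\forall u\in K.\tag{1}$$
Its solution set $\mathrm{Sol}(K,F)$ is allowed to be empty in this paper. Given $u^0,v^0\in K$ and a stepsize $\lambda>0$, Popov's algorithm [15] computes
$$u^{k+1}=P_K(u^k-\lambda F(v^k)),\qquad v^{k+1}=P_K(u^{k+1}-\lambda F(v^k)).\tag{2}$$

Most of the convergence theory of (2), including its recent non-monotone extensions [2], assumes that a solution exists. Hai, Trinh and Vuong [10] also considered the situation where this is not known. Let $F$ be pseudo-monotone and $L$-Lipschitz, let $\lambda<\frac1{2L}$, and suppose that $\{u^k\}$ has a strongly convergent subsequence. They proved that the whole sequence then converges strongly to a solution, provided that $\mathrm{Sol}(K,F)\neq\emptyset$ [10, Theorem 3.2] or that $\{u^k\}$ is bounded [10, Corollary 3.2]. Khanh [12] had obtained similar results for the extragradient method. It is natural to ask whether either proviso is needed: *on a problem without solutions, can the iterates make longer and longer excursions and still keep coming back?*

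The answer decides whether solvability can be read from the iterates. Wang, Xiu and Zhang [17] obtained such a test in $\mathbb R^n$ by modifying the extragradient method so that its iterates move away from the starting point. The method (2) has no such safeguard.

The analogous question for nonexpansive maps without fixed points is classical. Their orbits tend to infinity if the space is finite dimensional [16] or the map is averaged [3]. On the other hand, Edelstein [9] found an affine isometry of $\ell^2$ with unbounded recurrent orbits; see also [4]. These results do not apply to (2), which is not a nonexpansive iteration in general. To our knowledge, the question has not been studied for pseudo-monotone operators.

We show that the answer depends on the dimension. For Lipschitz pseudo-monotone problems in $\mathbb R^n$ and $\lambda<\frac1{2L}$, the iterates either converge to a solution or tend to infinity (Theorem 3.1). Our main result, Theorem 4.1, gives an unconstrained problem in $\ell^2$ for which *every point of the space* is a strong cluster point of the iterates. The operator satisfies every assumption of the convergence theorem [10, Theorem 3.1] except solvability. The behaviour occurs for generic starting points and for arbitrarily small stepsizes. It cannot occur for monotone operators with $\lambda<\frac1{2L}$ (Proposition 3.1).

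Section 2 collects the known results that we use. Section 3 treats the cases in which the iterates escape, and Section 4 constructs the dense sequences. Section 5 closes with two open questions.

## 2 Preliminaries

The operator $F$ is *monotone* on $K$ if $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v\in K$. It is *pseudo-monotone* on $K$ if, for all $u,v\in K$,
$$\langle F(v),u-v\rangle\ge0\ \Longrightarrow\ \langle F(u),u-v\rangle\ge0 .$$
We write $\mathbb B(\rho)$ for the closed ball of radius $\rho$ about the origin and $N_K$ for the normal cone of $K$. The projection $P_K$ is nonexpansive and satisfies $u-P_K(u)\in N_K(P_K(u))$.

**Proposition 2.1** (see [13] and [10, Proposition 2.1]). *Let $F$ be continuous and pseudo-monotone on $K$. A point $u^*\in K$ solves (1) if and only if $\langle F(u),u-u^*\rangle\ge0$ for all $u\in K$. If $K$ is compact, a solution exists.*

**Proposition 2.2** ([10, Proposition 3.1 and Corollary 3.2]). *Let $F$ be pseudo-monotone and $L$-Lipschitz on $K$, and let $0<\lambda<\frac1{2L}$.*

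*(a) If $u^*\in\mathrm{Sol}(K,F)$, then $\|u^k-u^*\|^2\le\|u^2-u^*\|^2+\|v^1-v^0\|^2$ for all $k\ge2$.*

*(b) If $\{u^k\}$ is bounded and has a strongly convergent subsequence, then it converges strongly to a solution.*

Part (a) is obtained by summing the Lyapunov inequality of [10].

Below, "smooth" means $C^\infty$. For a smooth vector field $G$ on an open subset of a Euclidean space, put
$$\|G\|_1=\max\{\sup\|G\|,\ \sup\|G'\|\},\qquad Q_C[G](w,h)=\langle G'(w)h,h\rangle+C\langle G(w),h\rangle^2 .$$
Forms of this type underlie the first-order criteria for pseudo-monotonicity [7] and the monotonicity indices of [8]. We call a matrix positive definite if its symmetric part is.

**Remark 2.1.** Let $A$ and $B$ be continuous functions on a compact set, with $A>0$ wherever $B=0$. Then $A+CB^2$ has a positive minimum for all large $C$.

## 3 Divergence Analysis

In this section $F$ is $L$-Lipschitz on $K$, $0<\lambda<\frac1{2L}$, and $\{u^k\},\{v^k\}$ are generated by (2).

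The first proof combines the truncation and recession arguments of existence theory [6] with record times, as used for nonexpansive maps in [11].

**Theorem 3.1.** *Suppose that $F$ is pseudo-monotone on $K$ and that bounded subsets of $K$ are relatively compact, as is the case when $\dim H<\infty$.*

*(a) If $\mathrm{Sol}(K,F)\ne\emptyset$, then $\{u^k\}$ converges strongly to a solution.*

*(b) If $\mathrm{Sol}(K,F)=\emptyset$, then there is a unit vector $d$ such that $K+d\subset K$, $\langle F(x),d\rangle\le0$ for all $x\in K$, and $\langle u^k,d\rangle$ is nondecreasing and tends to $+\infty$. In particular, $\|u^k\|\to\infty$.*

**Proof.** Part (a) is immediate from Proposition 2.2. In case (b), that proposition shows that $\{u^k\}$ is unbounded. Translate so that $u^2=0$, and consider the infinitely many indices $k\ge 2$ with
$$\|u^k\|=\max_{j\le k}\|u^j\|\ge\|v^0\| .$$
Nonexpansiveness of $P_K$ gives $\|v^j-u^j\|\le\|u^j-u^{j-1}\|$ for $j\geq1$. Hence all $u^j,v^j$ with $j\le k$ lie in the compact convex set $K_k=K\cap\mathbb B(3\|u^k\|)$. They are therefore also the first iterates of Popov's algorithm for $\mathrm{VI}(K_k,F)$. Choose $z^k\in\mathrm{Sol}(K_k,F)$. Proposition 2.2(a) yields
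$$\|u^k\|^2-\|v^1-v^0\|^2\le2\langle u^k,z^k\rangle,\qquad\|z^k\|\le3\|u^k\| .$$
Thus $\|z^k\|\to\infty$. The vectors $z^k/\|z^k\|$ eventually lie in $K$, so along a subsequence they converge to a unit vector $d$. Along this subsequence,
$$\liminf\frac{\langle u^k,d\rangle}{\|u^k\|}\ge\frac16.\tag{3}$$

Fix $x\in K$. For large $k$ we have $x+(z^k-x)/\|z^k\|\in K$ and, by Proposition 2.1, $\langle F(x),z^k-x\rangle\le0$. In the limit, $x+d\in K$ and $\langle F(x),d\rangle\le0$. Testing the first projection in (2) with the point $u^{j+1}+d$ now gives
$$\langle u^{j+1}-u^j,d\rangle\ge-\lambda\langle F(v^j),d\rangle\ge0\quad\forall j\geq 0 .$$
So $\langle u^j,d\rangle$ is nondecreasing, and it is unbounded by (3). ■

For monotone operators compactness is not needed. We include this fact to show that the example of Section 4 cannot be monotone. The potential in (4) below is essentially that of Cai, Oikonomou and Zheng [5].

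**Proposition 3.1.** *If $F$ is monotone on $K$ and $\mathrm{Sol}(K,F)=\emptyset$, then $\|u^k\|\to\infty$.*

**Proof.** Rescale so that $\lambda=1$ and $L<\frac12$. For $k\ge1$ put
$$e_k=F(u^k)-F(v^{k-1}),\qquad h_k=e_k+u^{k-1}-u^k\in(F+N_K)(u^k),$$
and write $a=v^k-u^k$, $b=u^{k+1}-v^k$. Monotonicity of $F+N_K$ and the inclusion $-a-F(v^{k-1})\in N_K(v^k)$ give
$$\langle h_{k+1},a+b\rangle\ge\langle h_k,a+b\rangle,$$
$$\langle h_{k+1},a+b\rangle\ge\langle F(u^k),a+b\rangle\ge\langle h_k,a\rangle+\langle e_k-a,b\rangle .$$
Add these inequalities and use $h_{k+1}+a+b=e_{k+1}$, $\|e_{k+1}\|\le L\|b\|$ and $-\langle e_k,b\rangle\le\|e_k\|^2+\frac14\|b\|^2$. The result is
$$\|h_{k+1}\|^2+\|e_{k+1}\|^2\le\|h_k\|^2+\|e_k\|^2-\|h_k+a+\tfrac12b\|^2-(\tfrac12-2L^2)\|b\|^2.\tag{4}$$
Hence $e_k\to0$, $h_{k+1}-h_k\to0$, and $\|h_k\|$ has a limit $\nu$.

Suppose that $\{u^k\}$ has a bounded subsequence. We may assume that $u^k\rightharpoonup\bar u$ and $h_k\rightharpoonup\bar h$ along it. Fix $j\ge1$ and $m\in\mathbb Z$. Since $h_{k+m}=h_k+o(1)$ and $u^{k+m}=u^k-mh_k+o(1)$, the inequality $\langle h_{k+m}-h_j,u^{k+m}-u^j\rangle\ge0$ gives
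$$m(\nu^2-\langle h_j,\bar h\rangle)\le C_j,$$
with $C_j$ independent of $m$. Thus $\langle h_j,\bar h\rangle=\nu^2$ for every $j$, and so $\langle u^j-u^{j-1},\bar h\rangle\to-\nu^2$. The bounded subsequence forces $\nu=0$.

Passing to the limit in $\langle F(x)-h_k,x-u^k\rangle\ge0$ for $x\in K$, we obtain $\bar u\in\mathrm{Sol}(K,F)$ from Proposition 2.1. This is a contradiction. ■

## 4 Dense Iterates in Infinite Dimensions

From now on there are no constraints. We build the operator by adding two dimensions at a time. Each new plane carries a slow rotation about a distant centre, an idea taken from Edelstein [9]. The scheme of successive approximations is in the spirit of Anosov and Katok [1].

Uncoupled rotations cannot suffice, by Proposition 3.1. The main work is to find a pseudo-monotone coupling under which one turn in the new plane carries all the old coordinates to a prescribed point.

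Call a smooth vector field $X$ on a Euclidean space $E$ *admissible* if

1. $\|X\|_1<\infty$;
2. for some $C\ge 0$, $Q_C[X](x,\xi)>0$ for all $x\in E$ and all $\xi\ne0$;
3. $\liminf_{\|x\|\to\infty}\langle X(x),x\rangle/\|x\|>0$.

**Lemma 4.1.** *An admissible field $X$ is pseudo-monotone and has a zero $z$. Moreover, $X'(z)$ is positive definite, and for some $\gamma\in\,]0,1]$,*
$$\langle X(x),x-z\rangle\ge\gamma\|X(x)\|\,\|x-z\|\quad\forall x\in E.$$

**Proof.** For $\xi\neq0$, the function $\tau\mapsto\langle X(x+\tau\xi),\xi\rangle$ has a positive derivative at each of its zeros. If it is nonnegative at $0$, it is therefore positive for $\tau>0$. This proves pseudo-monotonicity.

Condition 3 and Brouwer's theorem give a zero $z$, and condition 2 shows that $X'(z)$ is positive definite. By the first paragraph, the quotient $\langle X(x),x-z\rangle/(\|X(x)\|\|x-z\|)$ is well defined, continuous and positive for $x\ne z$. It stays away from $0$ near $z$ because $X'(z)$ is positive definite, and near infinity by conditions 1 and 3. ■

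The next lemma lets us work on an ellipsoid and with non-strict inequalities.

**Lemma 4.2.** *Let $\Phi$ be a quadratic polynomial with positive definite Hessian. Let $G$ be a smooth field with $Q_C[G]\ge0$ on a neighbourhood of $\{\Phi\le0\}$, where $C\geq0$. Let $\varphi\ge0$ be smooth with compact support in $\{\Phi<0\}$. Then $\varphi G$, extended by zero, is a limit of admissible fields in the norm $\|\cdot\|_1$.*

**Proof.** After multiplying by a cutoff, we may assume that $G$ is defined everywhere, has compact support, and satisfies $Q_C[G]\ge0$ on $\{\Phi\le\eta\}$ for some $\eta>0$. Choose $\Lambda>1$ such that $G'+\Lambda\Phi''$ is positive definite everywhere. For $n\in\mathbb N$ put $Z=e^{n\Phi}\nabla\Phi$, so that
$$\langle Z'h,h\rangle=e^{n\Phi}\big(\langle\Phi''h,h\rangle+n\langle\nabla\Phi,h\rangle^2\big).$$
Where $e^{n\Phi}\ge\Lambda$, the matrix $(G+Z)'$ is positive definite. Elsewhere, for large $n$, we have $\Phi\le\eta$ and $n\ge 2Ce^{n\Phi}$. There the inequality $\langle G,h\rangle^2\le2\langle G+Z,h\rangle^2+2\langle Z,h\rangle^2$ gives, for $h\neq 0$,
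$$Q_{2C}[G+Z]\ge Q_C[G]+e^{n\Phi}\big(\langle\Phi''h,h\rangle+(n-2Ce^{n\Phi})\langle\nabla\Phi,h\rangle^2\big)>0 .$$

Let $\Psi=(1+\Phi-\min\Phi)^{1/2}$ and, for $\kappa>0$, define
$$X=(\varphi+\kappa e^{-n\Phi}/\Psi)(G+Z).$$
Outside a compact set, $X=2\kappa\nabla\Psi$. This gives conditions 1 and 3 and shows that $X'$ is positive definite there. Since $X$ is a positive multiple of $G+Z$, we have $\langle X'h,h\rangle>0$ whenever $h\ne0$ and $\langle X,h\rangle=0$. Remark 2.1 then gives condition 2.

Finally,
$$X-\varphi G=\varphi Z+\kappa e^{-n\Phi}(G+Z)/\Psi .$$
The first term is small in $\|\cdot\|_1$ for large $n$. Once $n$ is fixed, the second is small for small $\kappa$. ■

**Proposition 4.1.** *Let $X$ be admissible on $E$ with $\|X\|_1<1$. Let $\lambda\in\,]0,1[$, $u^0,v^0,q\in E$ and $\rho,\varepsilon>0$. Then there is an admissible field $X^+$ on $E\times\mathbb R^2$ with $\|X^+\|_1<1$ such that*

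*(a) $X^+(x,y)\ne0$ and $\|X^+(x,y)-(X(x),0)\|<\varepsilon$ whenever $\|(x,y)\|\le\rho$;*

*(b) the Popov sequence of $X^+$ with stepsize $\lambda$ and starting points $(u^0,0),(v^0,0)$ satisfies $\|u^N-(q,0)\|<\varepsilon$ for some $N$.*

In the proof, the new variable $y$ travels once around a large circle through the origin. During most of the trip, $x$ is attracted to a point $z+p$ that we are free to choose. Shortly before $y$ returns, the field $X$ is switched back on. A fixed point argument selects $p$ so that $x$ then arrives at $q$.

**Proof.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $]-2,2[$, and $|\chi'|\le2$.

*Step 1: constants and a family of fields.* Take $z,\gamma$ from Lemma 4.1, and $C_0\ge1$ for which condition 2 holds. Choose $\delta\in\,]0,\frac1{100}]$ with $25\delta<\varepsilon$ and $\|X\|_1+3\delta<1$. Enlarge $\rho$ so that $\rho\ge2/\delta$, and set
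$$S=17C_0,\qquad\theta_0=3\rho+1/\delta,\qquad r=\|q-z\|+4/\gamma+S(\theta_0+2)^2,$$
$$D=\rho+\|v^0\|+\|z\|+\|u^0-z\|+(3+2r)/\gamma .$$
The construction depends smoothly on a parameter $p\in E$ with $\|p\|\le r$. All constants are chosen independently of $p$.

For $\mu\in[0,1]$ let $z_\mu=z+(1-\mu)p$ and
$$U_\mu(x)=\int_0^1X'\big(z+\tau\mu(x-z_\mu)\big)(x-z_\mu)\,d\tau .$$
Then $U_\mu(x)=X(z+\mu(x-z_\mu))/\mu$ for $\mu>0$. In particular $U_1=X$, while $U_0(x)=X'(z)(x-z-p)$. Lemma 4.1 gives
$$\langle U_\mu(x),x-z_\mu\rangle\ge\gamma\|U_\mu(x)\|\,\|x-z_\mu\|.\tag{5}$$
Since $\mu\le1$, we also have $Q_{C_0}[U_\mu](x,\xi)\ge Q_{C_0}[X](z+\mu(x-z_\mu),\xi)$. By compactness there are $c,B>0$ such that, for $\|x\|\le4D$,
$$Q_{C_0}[U_\mu](x,\xi)\ge c\|\xi\|^2,\qquad\langle X'(z)\xi,\xi\rangle\ge c\|\xi\|^2,\qquad\|U_\mu(x)\|,\ \|\partial_\mu U_\mu(x)\|\le B.\tag{6}$$
The estimates in Steps 2 and 3 are made for $\|x\|\le4D$.

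*Step 2: switching $X$ on and off.* Choose $\eta\in\,]0,1]$ with $16S\eta B^2<c$ and $\max\{B,\theta_0\}e^{-1/\eta}\le1$. Put
$$m(\theta)=\chi\big(\eta\log(1+\theta/\theta_0)\big)\ \text{ for }\theta>-\theta_0,\qquad m(\theta)=0\ \text{ otherwise}.$$
This function equals $1$ on $[-3\rho,3\rho]$. It is supported in
$$I=\{\theta:e^{-2/\eta}\le1+\theta/\theta_0\le e^{2/\eta}\},$$
where it satisfies $(\theta+\theta_0)|m'(\theta)|\le2\eta$.

Choose a smooth positive function $\bar a$ on $\mathbb R$ and numbers $a_0>0$, $\ell_0\ge\theta_0+1$ such that

- $\bar a(\theta)=S(\theta+\theta_0)$ on $I$;
- $\bar a$ is nondecreasing on $]-\infty,0]$, and $\bar a'\ge-\eta$ everywhere;
- $\bar a=a_0$ outside $]-\theta_0,\ell_0[$.

This is possible with $a_0$ small and $\ell_0$ large. For $(\theta,s)\in\mathbb R^2$ define
$$a=a_0+\chi(8s)(\bar a(\theta)-a_0),\qquad\mu=\chi(16s)m(\theta),\qquad W(x,\theta,s)=a\,U_\mu(x).$$
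Then
$$\begin{aligned}
&W=a_0U_0(x)&&\text{unless }-\theta_0<\theta<\ell_0\text{ and }|s|<\tfrac14,\\
&W=aX(x),\quad a=S(\theta+\theta_0)&&\text{if }|\theta|\le3\rho\text{ and }|s|\le\tfrac1{16},\\
&\|W\|\le S(\theta_0+1)&&\text{if }\theta\le1\text{ and }|s|\le\tfrac1{16}.
\end{aligned}\tag{7}$$
For the last line, either $\mu=1$ and $\|U_\mu\|\le1$, or else $a\le S\theta_0e^{-1/\eta}$ and $\|U_\mu\|\le B$.

We claim that there are $C_1,c_1>0$ such that, for all $\theta,s,\vartheta\in\mathbb R$, $\xi\in E$ and $g\in[\frac18,17]$,
$$\langle W_x\xi,\xi\rangle+\langle W_\theta,\xi\rangle\vartheta+C_1\big(\langle W,\xi\rangle-g\vartheta\big)^2\ge c_1(\|\xi\|^2+\vartheta^2).\tag{8}$$
Here the subscripts $x,\theta,s$ denote partial derivatives. Outside a compact rectangle, $W$ does not depend on $(\theta,s)$. By Remark 2.1 it therefore suffices to prove that the left side is positive when $\xi\ne0$ and $\vartheta=\langle W,\xi\rangle/g$. In that case it equals
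$$a\Big[\langle U_\mu'\xi,\xi\rangle+\frac{a_\theta}{g}\langle U_\mu,\xi\rangle^2+\frac{a\mu_\theta}{g}\langle\partial_\mu U_\mu,\xi\rangle\langle U_\mu,\xi\rangle\Big].$$
On $I\times[-\frac18,\frac18]$ we have $a_\theta/g=S/g\ge C_0$ and $|a\mu_\theta/g|\le16S\eta$. Elsewhere $\mu=\mu_\theta=0$ and $a_\theta/g\ge-8\eta$. In both cases (6) shows that the bracket is at least $(c-16S\eta B^2)\|\xi\|^2>0$. This proves (8).

*Step 3: coupling with a rotation.* The dependence of $W$ on $s$ creates a cross term that (8) does not control. We absorb it by bending the level curves of $\theta$.

Let $f$ be the smooth function with $f=0$ on $[\frac12,\infty[$ and $f''(s)=\exp(-1/(\frac12-s))$ for $s<\frac12$. Put $f_1=f+(1-s)f'$, so that $f_1'=(1-s)f''$. Since $f''$ is nonincreasing, $f_1^2$ is bounded by a constant multiple of $f''$ on $[-3,\frac12]$.

Choose $M>0$ with $\sup\|W_s\|^2\le c_1Mf''(\frac14)$. Then let $\beta(\theta)=\chi(\theta/\ell)^2$ with $\ell\ge\ell_0$. Because $(\beta')^2\le16\beta/\ell^2$, we can take $\ell$ so large that, for $s\geq-3$,
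$$|M\beta'f|\le\tfrac14,\qquad(M\beta'f_1)^2\le c_1M\beta f'',\qquad\|W_s\|^2\le c_1M\beta f''.\tag{9}$$
The last inequality holds because $\beta=1$ and $f''\ge f''(\frac14)$ wherever $W_s\ne0$.

For $-3<s<1$, define the smooth function $\theta=\theta(t,s)$ implicitly by
$$t=T(\theta,s):=(1-s)\theta+M\beta(\theta)f(s).$$
This is possible because $T_\theta>0$ and $\beta$ is bounded. Set
$$b=M\beta(\theta)f_1(s),\qquad\widehat G(x,t,s)=\big(W(x,\theta,s),\ s-1,\ b-t\big).$$
For $s\ge\frac12$ this is the monotone field $(a_0U_0(x),s-1,-t)$. We use that formula, with $b=0$, to extend $\widehat G$ to all $s>-3$.

We show that $Q_{C_1}[\widehat G]\ge0$. Only $s\le\frac12$ needs checking, and there $g:=(1-s)T_\theta\in[\frac18,17]$. Write a direction as $h=(\xi,\ T_\theta\vartheta+T_s\zeta,\ \zeta)$. Since $b-t=(1-s)T_s$, we obtain
$$\langle\widehat G,h\rangle=\langle W,\xi\rangle-g\vartheta .$$
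The rotation $(s-1,-t)$ contributes nothing to $\langle\widehat G'h,h\rangle$, so
$$\langle\widehat G'h,h\rangle=\langle W_x\xi,\xi\rangle+\langle W_\theta,\xi\rangle\vartheta+\langle W_s,\xi\rangle\zeta+M\beta'f_1\vartheta\zeta+(1-s)M\beta f''\zeta^2 .$$
By (8), Young's inequality and (9),
$$Q_{C_1}[\widehat G]\ge\Big(\tfrac12M\beta f''-\frac{\|W_s\|^2+(M\beta'f_1)^2}{4c_1}\Big)\zeta^2\ge0 .$$

*Step 4: stretching and normalizing.* Let $R$ be large. All lower bounds imposed on $R$ below depend only on the objects already fixed. For $y=(y_1,y_2)$ substitute
$$t=t_0+y_1,\qquad s=y_2/R,\qquad\text{where }t_0=Mf(0),$$
and define
$$Y(y)=\big(s-1,\ (b-t)/R\big),\qquad G(x,y)=(W,Y(y)).$$
The form $Q_{C_1}[G]$ in the direction $(\xi,h_1,h_2)$ equals $Q_{C_1}[\widehat G]$ in the direction $(\xi,h_1,h_2/R)$. Hence
$$Q_{C_1}[G]\ge0\quad\text{on }\{\|x\|<4D,\ y_2>-3R\}.\tag{10}$$

As $R\to\infty$, we have $Y\to(-1,0)$ and $\theta\to\theta(t_0+y_1,0)$ in $C^1$ on bounded sets. The last function is increasing in $y_1$ and equals $y_1$ for $|y_1|\le\ell$. Thus, for large $R$, (7) shows that on $\{\|y\|\le2\rho\}$ we have $W=aX$, and each of $1/a$, $\|Y/a\|$ and $\|(Y/a)'\|$ is at most $\delta/2$.

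Let $o=(-t_0,R)$. Take a smooth $\psi:\mathbb R^2\to[0,1]$ that equals $1$ for $\|y-o\|\le\frac32R$ and $0$ for $\|y-o\|\ge2R$. Define
$$\sigma(y)=\frac{\chi(\|y\|/\rho)}{a}+\kappa\psi(y),\qquad V(x,y)=\chi(\|x\|/D)\,\sigma(y)\,G(x,y),$$
extended by zero. For $\kappa=0$ we have $V=\chi(\|x\|/D)\chi(\|y\|/\rho)(X,Y/a)$, and therefore
$$\|V\|_1\le\|X\|_1+\delta+2/D+2/\rho<1 .$$
We can thus choose $\kappa>0$, depending on $R$, so small that
$$\|V\|_1<1,\qquad\sigma\le\delta,\qquad\|\sigma Y\|\le\delta,\qquad\|V-(X,0)\|\le\delta\ \text{ on }\mathbb B(\rho).\tag{11}$$
Also $V\ne0$ on $\mathbb B(\rho)$, since its $y_1$-component is negative there.

Let $u^k=(x^k,y^k)$ and $v^k=(\tilde x^k,\tilde y^k)$ now denote the Popov sequences of $V$ for the given stepsize and starting points.

*Step 5: the old coordinates stay bounded.* We have $x^{k+1}=x^k-d_k$, where $\|d_k\|\le1$ and $d_k$ is a nonnegative multiple of some $U_\mu(\tilde x^k)$. Also $\|\tilde x^k-x^k\|\le1$ for $k\ge1$. By (5), for any $\bar z\in E$ and $k\ge1$,
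$$\langle d_k,x^k-\bar z\rangle\ge\|d_k\|\big(\gamma\|x^k-\bar z\|-2-2\|z_\mu-\bar z\|\big),$$
and hence
$$\|x^{k+1}-\bar z\|^2\le\|x^k-\bar z\|^2-\|d_k\|\big(2\gamma\|x^k-\bar z\|-5-4\|z_\mu-\bar z\|\big).\tag{12}$$
Taking $\bar z=z$, we obtain by induction
$$\|x^k-z\|\le1+\max\{\|x^0-z\|,\ (3+2r)/\gamma\}.$$
Thus $\|x^k\|,\|\tilde x^k\|\le D$ for all $k$, and the cutoff in $x$ is never active. Consequently $\{y^k\},\{\tilde y^k\}$ are the Popov sequences of the planar field $\sigma Y$. In particular, they do not depend on $p$.

*Step 6: the new coordinates return.* Identify $\mathbb R^2$ with $\mathbb C$, and put
$$w^k=y^k-o,\qquad\tilde w^k=\tilde y^k-o,\qquad\tau_k=\lambda\sigma(\tilde y^k)\le\delta,\qquad\omega_k=\sum_{j<k}\tau_j .$$
Let $b_k$ be the value of $b$ at $\tilde y^k$, taken as $0$ if $\tau_k=0$. Then
$$w^0=t_0-iR,\qquad w^{k+1}=w^k+\frac{i\tau_k}{R}(\tilde w^k-b_k),\qquad|\tilde w^k-w^k|\le\delta .$$
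If $\tau_k>0$, then $|w^k|\le4R$. Since $|e^{i\alpha}-1-i\alpha|\le\alpha^2/2$ for real $\alpha$, it follows that
$$|w^{k+1}-e^{i\tau_k/R}w^k|\le\frac{\tau_k}R(3\delta+|b_k|).$$
As long as $\omega_k\le7R$, summation gives
$$|w^k-e^{i\omega_k/R}w^0|\le21\delta+\frac1R\sum_{j<k}\tau_j|b_j|\le21\delta+7\sup|b|.\tag{13}$$
The last bound does not depend on $R$ or $\kappa$. For large $R$ it implies $|\tilde w^k|\le\frac32R$, and so $\tau_k\ge\lambda\kappa$. Hence there is a first index $N$ with $\omega_N\ge2\pi R$.

Call $k<N$ *exceptional* if $s\le\frac12$ and $|\theta|\le2\ell$ at $\tilde y^k$. At all other indices, $b_k=0$ and $W=a_0U_0$. At an exceptional index,
$$|\operatorname{Re}\tilde w^k|=|t|\le8\ell+Mf(-3).$$
By (13), $R|\sin(\omega_k/R)|$ is then bounded independently of $R$ and $\kappa$. So there is a constant $\Gamma\ge\theta_0+1$, independent of $R$ and $\kappa$, such that $\omega_k$ lies within $\Gamma$ of $\{0,\pi R,2\pi R\}$ for every exceptional $k$.

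The sum of the exceptional $\tau_k$ is therefore at most $3(2\Gamma+1)$. For large $R$, the first inequality in (13) improves to
$$|w^k-e^{i\omega_k/R}w^0|\le22\delta\qquad(k\le N).$$
In particular,
$$\|y^N\|\le24\delta.\tag{14}$$
Similarly, if $k<N$ and $\omega_k\ge2\pi R-\Gamma$, then $\|\tilde y^k-(\omega_k-2\pi R,0)\|\le24\delta<\frac14$. For large $R$, such a point has $|s|\le\frac1{16}$ and $\theta\le1$. It has $\theta\le-\theta_0$ if in addition $\omega_k\le2\pi R-\theta_0-1$.

Let $N_1$ and $N_2$ be the first indices with $\omega_k\ge\frac32\pi R$ and $\omega_k\ge2\pi R-\theta_0-1$, respectively. By (7),
$$\begin{aligned}
&d_k=\tau_ka_0X'(z)(\tilde x^k-z-p)&&\text{for }N_1\le k<N_2,\\
&\|d_k\|\le\tau_kS(\theta_0+1)&&\text{for }N_2\le k<N .
\end{aligned}\tag{15}$$

*Step 7: hitting the target.* For $N_1\le k<N_2$, apply (12) with $\mu=0$ and $\bar z=z+p$. Whenever $\|x^k-\bar z\|\ge3/\gamma$, the squared distance to $\bar z$ decreases by at least $\|d_k\|\ge2a_0c\,\tau_k$. The distance at time $N_1$ is at most $3D$, and $\omega_{N_2}-\omega_{N_1}\ge R$ for large $R$. Hence, for large $R$, the distance falls below $3/\gamma$ during this period. It then stays at most $3/\gamma+1\le4/\gamma$ up to time $N_2$. The second line of (15) now gives
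$$\|x^N-z-p\|\le4/\gamma+S(\theta_0+2)^2=r-\|q-z\| .$$
The index $N$ does not depend on $p$, so $x^N=x^N(p)$ is continuous in $p$. By the last estimate, the map $p\mapsto p+q-x^N(p)$ sends the ball $\{\|p\|\le r\}$ into itself. Brouwer's theorem provides $p$ with $x^N=q$.

For this $p$, (11) and (14) show that $V$ has properties (a) and (b), and that $\|V\|_1<1$. All three properties persist under sufficiently small perturbations in $\|\cdot\|_1$. By (10), Lemma 4.2 applies with
$$\Phi=\frac{\|x\|^2}{D^2}+\frac{\|y-o\|^2}{R^2}-9,\qquad\varphi=\chi(\|x\|/D)\sigma(y),$$
and it yields the required field $X^+$. ■

We can now prove the main result.

**Theorem 4.1.** *Let $H$ be an infinite dimensional separable real Hilbert space. There is an operator $F:H\to H$ with the following properties.*

*(a) $F$ is pseudo-monotone and $1$-Lipschitz on $H$, and it maps weakly convergent sequences to strongly convergent ones.*

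*(b) $\mathrm{Sol}(H,F)=\emptyset$.*

*(c) The triples $(\lambda,u^0,v^0)$ for which Popov's sequence $\{u^k\}$ is dense in $H$ form a dense $G_\delta$ subset of $]0,1[\,\times H\times H$. This subset contains $(\lambda,0,0)$ for every rational $\lambda\in\,]0,1[$.*

**Proof.** Fix an orthonormal basis and let $E_n$ be the span of its first $2n$ vectors. Call a vector *rational* if it is a finite rational combination of basis vectors.

A *task* is a tuple $(\lambda,u^0,v^0,q,\varepsilon)$, where $\lambda,\varepsilon\in\,]0,1[$ are rational numbers and $u^0,v^0,q$ are rational vectors. An operator *fulfils* the task if its Popov sequence with data $(\lambda,u^0,v^0)$ satisfies $\|u^k-q\|<\varepsilon$ for some $k$. List all tasks, with repetitions if necessary, so that the vectors of the $n$-th task lie in $E_n$.

Start with the admissible field $X_1(x)=x/(2\sqrt{1+\|x\|^2})$ on $E_1$ and with $\rho_1=\varepsilon_1=1$. Given $X_n,\rho_n,\varepsilon_n$, apply Proposition 4.1 to the data of the $n$-th task, with radius $\rho_n$ and accuracy $\min\{\varepsilon,\varepsilon_n\}$. This gives $X_{n+1}$ on $E_{n+1}$. Write $F_n=X_n\circ P_{E_n}$. Then $F_{n+1}$ fulfils the $n$-th task, and
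$$\sup_{\mathbb B(\rho_n)}\|F_{n+1}-F_n\|\le\varepsilon_n,\qquad\inf_{\mathbb B(\rho_n)}\|F_{n+1}\|>0 .$$
Fulfilling a task involves only finitely many iterates, and $F_{n+1}$ is Lipschitz. We can therefore choose $\rho_{n+1}\ge\rho_n+1$ and $0<\varepsilon_{n+1}\le\varepsilon_n/2$ with the following property: every operator within $2\varepsilon_{n+1}$ of $F_{n+1}$ on $\mathbb B(\rho_{n+1})$ fulfils the $n$-th task and has no zero in $\mathbb B(\rho_n)$.

The operators $F_n$ converge uniformly on bounded sets to an operator $F$, and $\|F-F_{n+1}\|\le2\varepsilon_{n+1}$ on $\mathbb B(\rho_{n+1})$. Hence $F$ fulfils every task and has no zero, which proves (b). Each $F_n$ is $1$-Lipschitz and maps weakly convergent sequences to strongly convergent ones. Both properties pass to $F$.

To prove pseudo-monotonicity, let $\langle F(v),u-v\rangle\ge0$ and put $u_\tau=u+\tau F(v)$ for $\tau>0$. Since $F(v)\ne0$, we have $\langle F(v),u_\tau-v\rangle>0$. The same inequality then holds for $F_n$ with $n$ large. Each $F_n$ is pseudo-monotone by Lemma 4.1, so $\langle F_n(u_\tau),u_\tau-v\rangle\ge0$. Letting $n\to\infty$ and then $\tau\to0$ completes the proof of (a).

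Finally, fix rational $q$ and $\varepsilon$. The triples $(\lambda,u^0,v^0)$ for which $\|u^k-q\|<\varepsilon$ for some $k$ form an open set that contains all rational triples. The intersection of these countably many sets is exactly the set in (c). ■

**Corollary 4.1.** *Let $H$ be a real Hilbert space, and fix $L>0$ and $0<\lambda<\frac1{2L}$. The following are equivalent.*

*(a) For every nonempty closed convex $K\subset H$ and every pseudo-monotone, $L$-Lipschitz $F:K\to H$, each Popov sequence with a strongly convergent subsequence converges strongly to a solution.*

*(b) $\dim H<\infty$.*

**Proof.** Theorem 3.1 shows that (b) implies (a). If $\dim H=\infty$, take $F$ from Theorem 4.1 on a closed separable infinite dimensional subspace $H_0$, and a rational $\lambda'\in\,]0,\lambda L]$. The operator $(\lambda'/\lambda)F\circ P_{H_0}$ is pseudo-monotone and $L$-Lipschitz on $H$. Its Popov sequence with stepsize $\lambda$ and $u^0=v^0=0$ is dense in $H_0$, so (a) fails. ■

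**Remark 4.1.** Without constraints, (2) coincides with the reflected gradient method [14], so Theorem 4.1 covers that method too. The proof of Proposition 4.1 also applies unchanged to the extragradient iteration
$$v^k=u^k-\lambda F(u^k),\qquad u^{k+1}=u^k-\lambda F(v^k).$$
Indeed, the bounds $\|\tilde x^k-x^k\|\le1$ and $\|\tilde y^k-y^k\|\le\delta$ still hold, and the $y$-iterates are still independent of $p$. Adding the corresponding tasks to the list gives one operator for which both methods generically have dense iterates.

## 5 Conclusion

For Lipschitz pseudo-monotone problems in finite dimensions and $\lambda<\frac1{2L}$, Popov's iterates converge if a solution exists and tend to infinity otherwise. In infinite dimensions, escape to infinity on unsolvable problems persists for monotone operators. For pseudo-monotone operators the iterates can instead be dense, even without constraints and under weak continuity.

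Our construction gives density for generic data and relies on rotations. We do not know whether one operator can have dense iterates from every starting point. Nor do we know whether unbounded recurrent iterates can occur for a pseudo-monotone operator that is a positive function times a monotone one.
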